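# A short convergence proof for distributional reinforcement learning with linear function approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellemare, Le Roux, Castro and Moitra (2019) gave a convergence theorem, with an error bound, for distributional policy evaluation under a penalized Cramér loss and linear function approximation. Existing arguments for results of this kind study the Bellman operator and the projections separately. We show that both parts of the theorem follow from one estimate, obtained by applying the Cauchy–Schwarz inequality to the normal equations of the loss. The only other tools are Banach's fixed point theorem and the Pythagorean identity.

The original statement does not say how the Bellman operator treats vectors whose mass is not one. We prove the whole theorem under the convention that the original analysis requires. Under the other natural convention, a linear backup, the same estimate gives convergence and a corrected bound, and a three-state example shows that the original bound fails.

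## 1 Introduction

Distributional reinforcement learning predicts the law of the random return as well as its mean (Bellemare et al., 2017). For tabular categorical methods, Rowland et al. (2018) identified the Cramér distance as a metric in which convergence can be proved. Bellemare et al. (2019) moved to linear function approximation by letting the model output arbitrary vectors and penalizing those whose entries do not sum to one. Their main result, Theorem 1 of that paper, says that the resulting process converges and bounds the error of its fixed point.

Their proof has several layers. It uses an orthogonality property of the categorical projection, a lemma on composing projections, a nonexpansion lemma, a two-part contraction lemma adapted from earlier work, and an auxiliary operator that resets the mass. The simplest later treatments known to us are those of Bellemare et al. (2023, Sections 9.6–9.7) and Peng et al. (2025). They build unit mass into the parametrization, so there is no penalty to analyze. They still establish a contraction property of the Bellman operator and a nonexpansion property of the projection, and then compose the two.

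In this paper we estimate the complete update directly, which makes these intermediate results unnecessary. When the normal equations of two updates are subtracted, the constant in the penalty cancels, and one inequality finishes the calculation. Comparing two iterates in this way gives convergence. Comparing the fixed point with the true value distribution gives the error bound, including its negative mass term.

The ingredients have precedents. Testing an equation against a difference of solutions is standard for Galerkin methods (Céa, 1964). The use of Cauchy–Schwarz over a stationary transition, and the closing Pythagorean step, come from the theory of expected-value TD learning (Tsitsiklis and Van Roy, 1997; Bhandari et al., 2018). Our estimate itself appears, for pairs of iterates, as an intermediate line in Bellemare et al. (2019). What we add is its direct derivation, its use for the entire theorem, and an account of which claims hold for the linear backup.

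## 2 Background

Fix a policy $\pi$ in a Markov decision process with finite state space $\mathcal X$, bounded rewards and discount $\gamma\in(0,1)$. Let $\xi$ be the stationary distribution. Throughout, $(X,R,X')$ is a transition under $\pi$ with $X\sim\xi$, so that also $X'\sim\xi$. We discard states with $\xi(x)=0$, since the loss ignores them and they cannot be reached from the others.

A *value distribution* $P$ assigns to each state a finite signed measure $P(x)$ on $\mathbb R$ with bounded support. Its mass and cumulative function are

$$m_P(x)=P(x)(\mathbb R),\qquad F_P(x,t)=P(x)\big((-\infty,t]\big).$$

The *linear backup* $\mathcal B$ pushes $P(X')$ forward by $y\mapsto R+\gamma y$ and averages over the transition. In its standard cumulative form (see, e.g., Wang et al., 2026),

$$F_{\mathcal BP}(x,t)=\mathbb E\Big[F_P\Big(X',\frac{t-R}{\gamma}\Big)\,\Big|\,X=x\Big].\tag{1}$$

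On inputs of unit mass this is the usual distributional Bellman operator. The law $P^\pi$ of the return has unit mass and satisfies $\mathcal BP^\pi=P^\pi$.

### 2.1 The Generalized Cramér Distance

We identify vectors in $\mathbb R^k$ with measures on a grid of unit-spaced atoms $z_1<\dots<z_k$. Let $e=(1,\dots,1)^\top/\sqrt k$, and let $u=e/\sqrt k$ be the uniform distribution on the grid. The centered cumulative function

$$G_P(x,t)=F_P(x,t)-m_P(x)F_u(t)$$

is linear in $P$, bounded, and zero for large $|t|$. For $\lambda\ge0$, set

$$\langle P,Q\rangle_\lambda=\mathbb E\int_{\mathbb R}G_P(X,t)\,G_Q(X,t)\,dt+\frac\lambda k\,\mathbb E\big[m_P(X)\,m_Q(X)\big].$$

The associated seminorm satisfies

$$\|P\|_\lambda^2=\|P\|_0^2+\lambda\|P\|_{\xi,ee^\top}^2,\qquad \|P\|_{\xi,ee^\top}^2:=\tfrac1k\,\mathbb E\big[m_P(X)^2\big].\tag{2}$$

The quantity $\|P-Q\|_\lambda^2$ is the distance $l^2_{\xi,\lambda}(P,Q)$ of Bellemare et al. (2019). The appendix checks this against their matrix notation. We do not require $P^\pi$ to be supported on the grid, or even within $[z_1,z_k]$.

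### 2.2 Approximation with Linear Features

Given features $\Phi\in\mathbb R^{|\mathcal X|\times d}$ of any rank, the model outputs form the space $\mathcal V=\{\Phi\Theta:\Theta\in\mathbb R^{d\times k}\}$. For a target $P$, write

$$\Pi P\in\operatorname*{arg\,min}_{Q\in\mathcal V}\|P-Q\|_\lambda^2,\qquad
\hat\Pi P\in\operatorname*{arg\,min}_{Q\in\mathcal V}\Big\{\|P-Q\|_0^2+\frac\lambda k\,\mathbb E\big[(m_Q(X)-1)^2\big]\Big\}.\tag{3}$$

Both are finite-dimensional least-squares problems, so minimizers exist. Ties may be broken arbitrarily. The two objectives coincide when $P$ has unit mass. Implementations first project the target onto the grid, which leaves the minimizers unchanged (see the appendix).

The penalty in (3) pulls the mass towards 1, as in the text and proof of Bellemare et al. (2019). Their displayed penalty has $q^\top e-1$ where unit mass calls for $q^\top e-1/\sqrt k$. We treat this as a misprint and return to it in Section 5.

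## 3 Extending the Bellman Operator

An output in $\mathcal V$ need not have unit mass, so we must say how the Bellman operator acts on it. We proceed in three steps:

1. Bring the mass to one by adding a uniform vector, $\bar P=P+(1-m_P)u$.
2. Apply the usual Bellman operator to $\bar P$.
3. Carry the excess mass along as a uniform vector.

That is,

$$\mathcal T^\pi P(x)=\mathcal B\bar P(x)+\mathbb E\big[m_P(X')-1\mid X=x\big]\,u.\tag{4}$$

The normalization in the first step is the one built into the parametrizations of Bellemare et al. (2023) and Peng et al. (2025).

This convention is forced by the original analysis. Lemma 3 of Bellemare et al. (2019) asserts that the Bellman operator, followed by projection onto the grid, contracts $\|\cdot\|_0$. Since $\|P-\bar P\|_0=0$, any extension with that property gives $P$ and $\bar P$ the same target up to multiples of $u$. The loss defining $\hat\Pi$ ignores such multiples, so every such extension generates the same process as (4). We use that lemma only to identify the process, and never in a proof.

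We have $F_{\bar P}=G_P+F_u$ and $G_{\mathcal T^\pi P}=F_{\mathcal B\bar P}-F_u$. Hence (1) gives

$$G_{\mathcal T^\pi P-\mathcal T^\pi Q}(x,t)=\mathbb E\Big[G_{P-Q}\Big(X',\frac{t-R}{\gamma}\Big)\,\Big|\,X=x\Big].\tag{5}$$

This identity and $\mathcal T^\pi P^\pi=P^\pi$ are all that the main proof needs to know about $\mathcal T^\pi$.

## 4 Analysis

We first treat the operator $\mathcal T^\pi$ and then the linear backup. The proofs are in the appendix.

### 4.1 Convergence and approximation error

**Theorem 1 (Convergence and error bound; Bellemare et al., 2019).** *Let $\lambda\ge0$. There is a set $S\subseteq\mathcal V$ to which every process*

$$P_0=\Phi\Theta_0,\qquad P_{j+1}=\hat\Pi\mathcal T^\pi P_j$$

*converges, and any $P,P'\in S$ satisfy $P(x)=P'(x)+\alpha(x)e$ for some $\alpha\in\mathbb R^{\mathcal X}$. If $\lambda>0$, then $S$ is a single point $\tilde P$, the unique fixed point of the process, and*

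$$\|\tilde P-P^\pi\|_\lambda^2\le\frac{1}{1-\gamma}\|\Pi P^\pi-P^\pi\|_\lambda^2-\frac{\gamma\lambda}{1-\gamma}\|\tilde P-P^\pi\|_{\xi,ee^\top}^2.\tag{6}$$

The theorem rests on the following estimate, in which $P^+$ denotes any choice of $\hat\Pi\mathcal T^\pi P$.

**Lemma 1 (One-step estimate).** *For all $\lambda\ge0$ and all value distributions $P,Q$,*

$$\|P^+-Q^+\|_\lambda\le\sqrt\gamma\,\|P-Q\|_0.$$

The inputs need not belong to $\mathcal V$, so we may take $Q=P^\pi$. The right side contains no mass term, and this accounts for the negative term in (6).

### 4.2 The linear backup

One may instead apply $\mathcal B$ to the raw output, as an implementation that simply removes the softmax from C51 would do. Let $\mu\in\mathbb R^{\mathcal X}$ be the $\xi$-weighted least-squares fit of the constant function 1 by the columns of $\Phi$, and put

$$\beta=\big\|\mathcal B\big((\mu-1)u\big)\big\|_0.$$

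**Theorem 2 (Convergence under the linear backup).** *For $\lambda>0$, the process $P_{j+1}=\hat\Pi\mathcal BP_j$ converges from every $P_0\in\mathcal V$ to a unique fixed point $\tilde P$. This point has mass $\mu$, and*

$$\|\tilde P-P^\pi\|_\lambda^2\le\|\Pi P^\pi-P^\pi\|_\lambda^2+\big(\sqrt\gamma\,\|\tilde P-P^\pi\|_0+\beta\big)^2.\tag{7}$$

*In particular, (6) holds whenever the constant function is in the column span of $\Phi$. For $\lambda=0$, the process converges if ties are broken by prescribing one fixed mass function in that span.*

Thus convergence for $\lambda>0$ does not depend on the convention. The term $\beta$ measures how much an error in mass distorts the shape of the next target. It cannot be dropped, as we now show.

## 5 Examples

These examples show that the conventions behind Theorem 1 are needed. Each uses the grid $\{-1,0,1\}$ and an arbitrary $\gamma\in(0,1)$.

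**The bound (6) fails for the linear backup.** Let $\lambda>0$. Let the states $-1,0,1$ follow a deterministic three-cycle $\sigma$, with reward $x-\gamma\sigma(x)$ at $x$. Then $\xi$ is uniform and the return telescopes, so $P^\pi(x)=\delta_x$. Let the features span the functions on $\mathcal X$ with mean zero.

We have $P^\pi-u\in\mathcal V$. The residual $u$ is orthogonal to $\mathcal V$, because $G_u=0$ and $\mathbb E[m_H(X)]=0$ for $H\in\mathcal V$. Hence $\|\Pi P^\pi-P^\pi\|_\lambda^2=\lambda/3$.

For the target $\mathcal B0=0$, the penalized loss of $Q\in\mathcal V$ is $\|Q\|_\lambda^2+\lambda/3$. So the fixed point of $\hat\Pi\mathcal B$ is $\tilde P=0$. Finally,

$$\|P^\pi\|_0^2=\tfrac13\big(\tfrac59+\tfrac29+\tfrac59\big)=\tfrac49,\qquad \|P^\pi\|_{\xi,ee^\top}^2=\tfrac13.$$

The bound (6) would therefore read $\frac49+\frac\lambda3\le\frac\lambda3$, which is false.

**The linear backup need not converge at $\lambda=0$.** Take one state, zero reward and $\Phi=1$. Let $\Pi_C$ be the projection onto the grid described in the appendix. The mass $m_j$ of each iterate can be chosen freely, and modulo $u$,

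$$P_{j+1}\equiv\Pi_C\mathcal B\bar P_j+(m_j-1)\,\Pi_C\mathcal Bu,\qquad \Pi_C\mathcal Bu=\big(\tfrac\gamma3,\,1-\tfrac{2\gamma}3,\,\tfrac\gamma3\big).$$

The last vector is not a multiple of $u$. If $P_j$ converged modulo $u$, then $\bar P_j$ would converge, and so would $m_j$. Alternating $m_j$ between 0 and 1 therefore prevents convergence to any set $S$ of the stated form.

**The penalty must aim at unit mass.** Replacing the penalty by $\lambda(q^\top e-1)^2$ changes only a constant that cancels in Lemma 1, so convergence is unaffected. However, in the one-state problem with $\lambda>0$, the fixed point then has mass $\sqrt3$, while $\Pi P^\pi=P^\pi$. The right side of (6) becomes negative.

## 6 Discussion and Conclusion

The penalized Cramér update is easier to analyze whole than in parts. Stationarity and discounting each enter Lemma 1 once, in the evaluation of a single integral. The penalty needs no estimate of its own, and the projection onto the grid does not appear in the argument. Taking $\lambda=0$ and following the normalized iterates $\bar P_j$ also recovers the unit-mass contraction result used by Peng et al. (2025).

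Like the original theorem, our results concern the operator iteration. For sample-based guarantees in the unit-mass setting, see Peng et al. (2025) and Jin et al. (2025). The latter also give an instance-dependent approximation bound in that setting.

## Appendix

### Convergence and approximation error

**Proof of Lemma 1.** At $P^+$, the derivative of the penalized loss vanishes in every direction $H\in\mathcal V$:

$$\langle P^+,H\rangle_\lambda=\langle\mathcal T^\pi P,H\rangle_0+\frac\lambda k\,\mathbb E[m_H(X)].\tag{8}$$

Subtract the same equation for $Q$ and take $H=P^+-Q^+$. By (5) and Cauchy–Schwarz,

$$
\begin{aligned}
\|H\|_\lambda^2=\langle\mathcal T^\pi P-\mathcal T^\pi Q,H\rangle_0
&=\mathbb E\int G_H(X,t)\,G_{P-Q}\Big(X',\frac{t-R}\gamma\Big)\,dt\\
&\le\|H\|_0\,\bigg(\mathbb E\int G_{P-Q}\Big(X',\frac{t-R}\gamma\Big)^2dt\bigg)^{1/2}\\
&=\sqrt\gamma\,\|H\|_0\,\|P-Q\|_0.
\end{aligned}\tag{9}
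$$

The last step substitutes $t=R+\gamma s$ and uses $X'\sim\xi$. Since $\|H\|_0\le\|H\|_\lambda$, the lemma follows. ∎

**Proof of Theorem 1.** Identify two elements of $\mathcal V$ when their difference has $\|\cdot\|_\lambda=0$. For $\lambda=0$ this means that they differ by a multiple of $e$ at each state. For $\lambda>0$ it means that they are equal. By Lemma 1, $P\mapsto P^+$ is a well-defined $\sqrt\gamma$-contraction of the resulting finite-dimensional normed space. By Banach's theorem it has a unique fixed class $S$, to which all trajectories converge.

Now let $\lambda>0$. Since $\mathcal T^\pi P^\pi=P^\pi$ has unit mass, $(P^\pi)^+=\Pi P^\pi$. The Pythagorean identity for the orthogonal projection $\Pi$, followed by Lemma 1 for the pair $\tilde P,P^\pi$, gives

$$
\begin{aligned}
\|\tilde P-P^\pi\|_\lambda^2&=\|\Pi P^\pi-P^\pi\|_\lambda^2+\|\tilde P-\Pi P^\pi\|_\lambda^2\\
&\le\|\Pi P^\pi-P^\pi\|_\lambda^2+\gamma\|\tilde P-P^\pi\|_0^2.
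\end{aligned}\tag{10}
$$

Substituting $\|\cdot\|_0^2=\|\cdot\|_\lambda^2-\lambda\|\cdot\|_{\xi,ee^\top}^2$ from (2) and rearranging yields (6). ∎

### The linear backup

**Proof of Theorem 2.** Let $\lambda>0$. Equation (8) holds for the new update with target $\mathcal BP$. Take $H=hu$ with $h$ in the column span of $\Phi$. Then $G_H=0$ and $m_H=h$, so the mass $m$ of the update satisfies $\mathbb E[(m(X)-1)h(X)]=0$. As $m$ lies in that span, $m=\mu$. After one step, the process therefore stays in the affine space $\mathcal V_\mu=\{P\in\mathcal V:m_P=\mu\}$.

Put $W=\mathcal B((\mu-1)u)$. For $P\in\mathcal V_\mu$ we have $P=\bar P+(\mu-1)u$, and hence

$$G_{\mathcal BP}=G_{\mathcal T^\pi P}+G_W.$$

The fixed term $W$ cancels in differences. So (9) shows that $\hat\Pi\mathcal B$ is a $\sqrt\gamma$-contraction of $\mathcal V_\mu$, which gives convergence and uniqueness.

Next subtract the normal equations of $\tilde P$ and $\Pi P^\pi$, and take $H=\tilde P-\Pi P^\pi$. Estimating as in (9),

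$$\|H\|_\lambda^2=\langle\mathcal T^\pi\tilde P-\mathcal T^\pi P^\pi+W,\,H\rangle_0\le\big(\sqrt\gamma\,\|\tilde P-P^\pi\|_0+\beta\big)\|H\|_\lambda.$$

The first line of (10) now gives (7). If the constant function is in the span, then $\mu=1$ and $\beta=0$, and (7) rearranges to (6).

For $\lambda=0$, the minimizers for a given target differ exactly by terms $hu$ with $h$ in the span. Prescribing a mass $\nu$ in the span selects one of them. On $\mathcal V_\nu$ the seminorm $\|\cdot\|_0$ defines a metric, and the contraction argument applies with $\nu$ in place of $\mu$. ∎

### Agreement with the matrix notation

**The distance.** Let $C$ be the $k\times k$ lower-triangular matrix of ones. Bellemare et al. (2019) assign to a difference $p\in\mathbb R^k$ the squared length

$$\|C^\top v\|^2+\lambda(e^\top p)^2,\qquad v=(I-ee^\top)p=p-m_pu.$$

The entries of $v$ sum to zero, so

$$\|C^\top v\|^2=\sum_{i=1}^k\Big(\sum_{j\ge i}v_j\Big)^2=\sum_{i=1}^{k-1}\Big(\sum_{j\le i}v_j\Big)^2=\int G_p(t)^2\,dt.$$

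Also $(e^\top p)^2=m_p^2/k$. Averaging over $\xi$ gives (2).

**The projection onto the grid.** The categorical projection $\Pi_C$ splits a point mass at $y$ between its neighboring atoms by linear interpolation. If $y$ lies outside $[z_1,z_k]$, it moves the mass to the nearer endpoint. It acts on signed measures by integration. For $t\in[z_i,z_{i+1})$,

$$F_{\Pi_C\delta_y}(t)=\min\{1,\max\{0,z_{i+1}-y\}\}=\int_{z_i}^{z_{i+1}}F_{\delta_y}(s)\,ds.$$

Thus $\Pi_C$ preserves the mass and the integral of the cumulative function over each cell, a known fact (Rowland et al., 2018; Kaya and Hashemi, 2026). For $H\in\mathcal V$, the function $G_H(x,\cdot)$ is constant on each cell and zero elsewhere. Hence $\langle\Pi_CP,H\rangle_\lambda=\langle P,H\rangle_\lambda$ for every $\lambda\ge0$, and the targets $P$ and $\Pi_CP$ have the same minimizers in (3).
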